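# ACCELERATED HYBRID PROXIMAL POINT ALGORITHMS IN BANACH SPACES, WITH LOWER BOUNDS IN $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a proper lower semicontinuous convex function, and let $S$ be a relatively nonexpansive mapping of a closed convex set $C$, one of whose fixed points minimizes $f$ over $C$. We construct a hybrid algorithm that uses resolvents of $f$ with prescribed parameters $\lambda_k$. If $\sum\lambda_k^{1/r}=\infty$, it converges strongly to the generalized projection of the initial point onto the solution set, and its objective error after $N$ resolvent evaluations is $o\big((\sum_{k\le N}\lambda_k^{1/r})^{-r}\big)$. One may take $r=1$ in every smooth uniformly convex space, $r=2$ in $L_p$ for $2\le p<\infty$, and $r=p$ in $L_p$ for $1<p<2$ provided that $\inf\lambda_{k+1}/\lambda_k>0$. In infinite-dimensional $L_p$, with $r=\min\{p,2\}$, no deterministic method based on these resolvents can weaken the divergence condition or improve the rate.

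*Key words and phrases*: Hybrid proximal point algorithm, Relatively nonexpansive mapping, Strong convergence, Acceleration, Lower complexity bound.

## 1. INTRODUCTION

Let $f$ be a proper lower semicontinuous convex function on a Hilbert space, and suppose that it attains its minimum $f^*$. The proximal point algorithm of Martinet [14] and Rockafellar [20] is the recursion
$$x_k=(I+\lambda_k\partial f)^{-1}x_{k-1},\qquad k=1,2,\dots.$$
Brézis and Lions [3] proved its weak convergence when $\sum\lambda_k=\infty$. Güler [8] showed that $f(x_N)-f^*=O(1/\sum_{k\le N}\lambda_k)$ and that strong convergence can fail. Adapting an idea of Nesterov [18], he later obtained the rate $O((\sum_{k\le N}\sqrt{\lambda_k})^{-2})$ for an accelerated variant [9]. Solodov and Svaiter [22] enforced strong convergence by projecting the initial point onto an intersection of half-spaces. Their hybrid method was carried over to Banach spaces in [2, 12, 19].

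Ceng, Huang and Liou [4, Theorem 3.2] combined the hybrid method with a relatively nonexpansive mapping $S:C\to C$ in a uniformly convex and uniformly smooth space. They assumed that $(\partial f)^{-1}0\cap F(S)\ne\emptyset$, that $S$ is uniformly continuous, that their implicit step is solvable, and that $\lambda_k\ge a>0$. Under conditions on two averaging sequences they proved strong convergence to $\Pi_{(\partial f)^{-1}0\cap F(S)}x_0$. When $\partial f$ is bounded they also proved convergence of the values, with no rate. The condition $\inf\lambda_k>0$ remains the usual one for hybrid methods, even in Hilbert space; see [5, Theorem 5.3].

In Hilbert space, inertia has been combined with strong convergence through Tikhonov terms; see [21] and its references. In a Banach space the resolvent is defined by a Bregman distance, and acceleration itself is a problem. The accelerated Bregman methods of [11, 23] owe their a priori rates to a triangle scaling inequality, which fails in $L_p$ for $p\ne2$ (Remark 3.6). For general kernels, Bregman gradient methods cannot be accelerated [6]. For gradient methods in $\ell_p$, applied to functions as smooth as $\|\cdot\|^2$, the optimal exponent of $1/N$ is $1+2/p$ if $p\ge2$ and $3p/2-1$ if $p<2$ [10, 16].

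We show that for resolvents the exponent is $\min\{p,2\}$, which is larger for every $p\neq2$, and that a strongly convergent hybrid algorithm attains it. We consider three settings:

- **(A)** $E$ is smooth and uniformly convex, and $r=1$.
- **(B)** $E=L_p$ with $2\le p<\infty$, and $r=2$.
- **(C)** $E=L_p$ with $1<p<2$, $r=p$, and $\lambda_{k+1}\ge\varrho\lambda_k$ for all $k$ and some $\varrho\in(0,1]$.

In each setting Theorem 3.4 assumes $\sum\lambda_k^{1/r}=\infty$. It yields points $u_N$, computed from $N$ resolvents, that converge strongly to the same limit as in [4] and satisfy
$$f(u_N)-f^*=o\Big(\Big(\sum_{k\le N}\lambda_k^{1/r}\Big)^{-r}\Big).$$
Uniform smoothness of $E$, continuity of $S$ and boundedness of $\partial f$ are not needed, and the solutions need only minimize $f$ over $C$. Theorem 4.2 shows that in infinite-dimensional $L_p$ both the divergence condition and the rate are optimal among deterministic methods.

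Setting (A) is elementary, and the exponent for $p=2$ is Güler's. To our knowledge the upper and lower bounds for $p\neq2$ are new. Our algorithm modifies that of [4] by replacing each proximal step with a block of steps. We count resolvent evaluations only; the number of half-spaces in a projection grows with the length of the block.

Several ingredients are borrowed. The extrapolation comes from [9, 18], the outer projections from [12, 15, 22], and the level cuts from [13]. The pointwise weights in (B) are in the spirit of adaptive gradient methods [7]. The lower bound uses a resisting oracle built from maxima of affine functions, as in [10, 17].

## 2. PRELIMINARIES

Throughout, $E$ is a real smooth uniformly convex Banach space, $J:E\to E^*$ is its normalized duality mapping, and
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
Direct computation gives
$$(\|x\|-\|y\|)^2\le\phi(x,y)\le\|x-y\|(\|x\|+3\|y\|),\tag{1}$$
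$$2\langle x-y,Jv-Jy\rangle=\phi(x,y)+\phi(y,v)-\phi(x,v).\tag{2}$$
For a nonempty closed convex set $C$, the *generalized projection* $\Pi_Cx$ is the unique minimizer of $\phi(\cdot,x)$ on $C$.

A mapping $S:C\to C$ with fixed point set $F(S)\neq\emptyset$ is *relatively nonexpansive* if $\phi(v,Sx)\le\phi(v,x)$ for all $v\in F(S)$ and $x\in C$, and if $x_n\rightharpoonup x$ together with $\|x_n-Sx_n\|\to0$ implies $x\in F(S)$.

**Lemma 2.1.** (Kamimura and Takahashi [12]). *If one of the sequences $\{x_n\}$, $\{y_n\}$ is bounded and $\phi(x_n,y_n)\to0$, then $\|x_n-y_n\|\to0$.*

**Lemma 2.2.** (Alber [1]). *A point $y\in C$ equals $\Pi_Cx$ exactly when $\langle v-y,Jx-Jy\rangle\le0$ for every $v\in C$.*

**Lemma 2.3.** (Matsushita and Takahashi [15]). *The fixed point set of a relatively nonexpansive mapping is closed and convex.*

Let $f:E\to(-\infty,\infty]$ be lower semicontinuous, convex, and finite somewhere on $C$. For $\lambda>0$ the *resolvent* is
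$$Q_\lambda v=\operatorname*{argmin}_{y\in C}\big\{\lambda f(y)+\tfrac12\phi(y,v)\big\},\qquad v\in E.$$
The minimizer exists and is unique, since the function in braces is coercive, lower semicontinuous and strictly convex. By Lemma 2.2, any solution $y$ of the implicit equation $y=\Pi_CJ^{-1}(Jv-\lambda\partial f(y))$ used in [4] equals $Q_\lambda v$.

With $y=Q_\lambda v$ we associate the affine function
$$\ell(x)=f(y)+\lambda^{-1}\langle x-y,Jv-Jy\rangle .$$
The optimality condition for $y$ says that $\ell\le f$ on $C$. By (2),
$$\phi(x,y)\le\phi(x,v)-2\lambda\big(f(y)-\ell(x)\big),\qquad x\in E.\tag{3}$$

Now let $E=L_p$ over any measure space, where $1<p<\infty$, and let $q=p/(p-1)$. Put
$$j(t)=|t|^{p-1}\operatorname{sgn}t,\qquad M(t)=|t|^{p/2}\operatorname{sgn}t.$$
Scalar functions act pointwise, so that $Jx=\|x\|^{2-p}j(x)$. The letter $K$ denotes positive constants depending only on $p$, and also on $\varrho$ in (C). The symbol $\asymp$ means comparability up to such constants. We use the standard scalar estimates
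$$(a-b)(j(a)-j(b))\asymp(M(a)-M(b))^2\asymp(a-b)^2(|a|+|b|)^{p-2}.\tag{4}$$
Expressions like the last one are read as $0$ when $a=b=0$. Hölder's inequality gives
$$\|v\|_e^2\le\|\omega\|_e^{2-e}\int v^2\omega^{e-2},\qquad 1<e\le2,\quad |v|\le\omega\in L_e.\tag{5}$$

**Lemma 2.4.** *Let $w,y\in L_p$ have norms in $[\frac12,2]$. Put $\eta=Jw-Jy$ and $G=\langle w-y,\eta\rangle$. Then*
$$\int(M(w)-M(y))^2\le KG,\qquad \int\eta^2(|Jw|+|\eta|)^{q-2}\le KG.$$
*If $p\le2$, then $\|w-y\|^2\le KG$. If $p\ge2$, then $\|\eta\|^2\le KG$ and $\|\eta\|\le K\|w-y\|$.*

*Proof.* Write $w=s\hat w$ and $y=t\hat y$ with $s=\|w\|$ and $t=\|y\|$. Then
$$G=(s-t)^2+st\langle\hat w-\hat y,j(\hat w)-j(\hat y)\rangle.$$
Hence (4) gives
$$\|M(w)-M(y)\|_2\le|s^{p/2}-t^{p/2}|+t^{p/2}\|M(\hat w)-M(\hat y)\|_2\le K\sqrt G.$$
The duality mapping of $L_q$ is $J^{-1}$. Applying the estimate just proved to $Jw,Jy\in L_q$, and then (4) with exponent $q$, gives the second inequality. The remaining ones follow from (4), (5) and $G\le\|w-y\|\|\eta\|$. ∎

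## 3. STRONG CONVERGENCE THEOREMS

In this section one of (A), (B), (C) holds, $S:C\to C$ is relatively nonexpansive, $f^*=\inf_Cf$, and
$$\Omega=\{v\in F(S):f(v)=f^*\}\ne\emptyset .$$
The set $\Omega$ is closed and convex. It equals $(\partial f)^{-1}0\cap F(S)$ whenever the latter is nonempty.

We first define the *inner loop* started at $c\ne0$ with parameters $\lambda_1,\dots,\lambda_m$. It chooses points $v_k$ and computes $y_k=Q_{\lambda_k}v_k$, with associated affine functions $\ell_k$, for $1\le k\le m$.

We describe it for $\|c\|=1$. If $\|c\|=a$, we run it for $c/a$, $C/a$ and $a^{-2}f(a\,\cdot)$, and multiply the resulting points by $a$. The resolvent of the rescaled problem is $a^{-1}Q_\lambda(a\,\cdot)$, so the parameters do not change. Put
$$y_0=c,\qquad\Lambda_k=\sum_{i\le k}\lambda_i^{1/r},\qquad\tau_k=\lambda_k^{1/r}/\Lambda_k .$$

**Loop (A).** Take $v_k=y_{k-1}$.

The other two loops use a constant $\kappa\in(0,\frac14]$, which depends only on $p$ (and $\varrho$) and is fixed in the proof of Lemma 3.3. Both use the notation
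$$w_k=(1-\theta_k)y_{k-1}+\theta_kz_k,\qquad\eta_k=Jw_k-Jy_k,\qquad g_k=\gamma_k\theta_k\eta_k .$$

**Loop (B).** Let $\theta_k=1-(1-\tau_k)^3$, $\alpha_k=\tau_k^2/2$ and $\gamma_k=\alpha_k^{-1}-1$. Starting from $\sigma_0=0$ and $b_0=|Jc|$, set
$$\begin{aligned}
\sigma_k'&=(1-\tau_k)\sigma_{k-1},\qquad b_k'=(1-\tau_k)b_{k-1}+\tau_k|Jc|,\\
z_k&=c+\kappa\,\sigma_k'\big(b_k'^2+\sigma_k'^2\big)^{q/2-1},\\
v_k&=J^{-1}\big((1-\alpha_k)Jw_k+\alpha_kJc\big),\\
\sigma_k&=\sigma_k'-g_k,\qquad b_k=\max\{b_k',|Jy_k|\}.
\end{aligned}$$

**Loop (C).** Let $\theta_k=1-(1-\tau_k)^p$ and $\gamma_k=\tau_k^{-p}$. Starting from $\zeta_0=Jc=j(c)$, set
$$\begin{aligned}
\bar z_k&=j^{-1}(\zeta_{k-1}),\qquad\chi_k=\text{the indicator of }\{y_{k-1}\bar z_k<-\tfrac12\theta_k\bar z_k^2\},\\
z_k&=(1+\kappa^{3/2}\chi_k)\bar z_k,\qquad v_k=w_k,\qquad\zeta_k=\zeta_{k-1}-\kappa g_k .
\end{aligned}$$

In (B) the weight $b_k$ records where the norm has recently been strongly curved. In (C) the curvature is infinite where a function vanishes, and the factor $1+\kappa^{3/2}\chi_k$ builds up a reserve that pays for changes of sign.

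We now define the hybrid algorithm. Let $\lambda_k>0$ for $k\geq1$, and suppose that
$$\Sigma_N=\sum_{k=1}^N\lambda_k^{1/r}\to\infty .$$
Put $N_0=1$, let $N_{n+1}$ be the least $N$ with $\Sigma_N\ge2\Sigma_{N_n}$, and put
$$I_n=\{k:N_n<k\le N_{n+1}\},\qquad T_n=(\Sigma_{N_{n+1}}-\Sigma_{N_n})^r.$$
The first resolvent is evaluated at the origin:
$$x^\circ=Q_{\lambda_1}0,\qquad C^\circ=\{v\in C:\langle v-x^\circ,Jx^\circ\rangle\ge0,\ \phi(v,Sx^\circ)\le\phi(v,x^\circ)\}.$$
Take any $x_0\in E$. Given $x_n$, run the inner loop from $x_n$ with the parameters $\lambda_k$, $k\in I_n$. Index its data $y_k,\ell_k$ by $I_n$, and call its last point $\hat x_n$. Then set
$$\begin{aligned}
\tilde x_n&=\begin{cases}\hat x_n,&\text{if }\|\hat x_n-x_n\|\le\|x_n\|\text{ and }f(\hat x_n)\le f(x^\circ)+\|x_n\|^2/T_n,\\ x^\circ,&\text{otherwise},\end{cases}\\
\mu_n&=\min\big(\{f(x^\circ)\}\cup\{f(y_k):k\in I_n\}\big),\\
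H_n&=\{v\in C^\circ:\phi(v,S\tilde x_n)\le\phi(v,\tilde x_n),\ \ell_k(v)\le\mu_n\text{ for all }k\in I_n\},\\
W_n&=\{v\in C:\langle v-x_n,Jx_0-Jx_n\rangle\le0\},\\
x_{n+1}&=\Pi_{H_n\cap W_n}x_0 .
\end{aligned}\tag{6}$$
If $x_n=0$, we skip the inner loop, take $\tilde x_n=x^\circ$, and omit the conditions involving $\ell_k$.

The *output after $N$ resolvent evaluations* is $u_N=\tilde x_n$ for $N_{n+1}\le N<N_{n+2}$, and $u_N=x^\circ$ for $N<N_1$. The choice of the blocks gives
$$\Sigma_N\le2\Sigma_{N_{n+1}}\le4T_n^{1/r},\qquad N_{n+1}\le N<N_{n+2}.\tag{7}$$

**Lemma 3.1.** *Algorithm (6) is well defined, and $\Omega\subset H_n\cap W_n$ for all $n$.*

*Proof.* Each inequality defining $C^\circ$, $H_n$ and $W_n$ is affine in $v$, so these sets are closed and convex. Let $v\in\Omega$. The inequalities involving $S$ hold because $v\in F(S)$. Moreover,
$$f(x^\circ)-\lambda_1^{-1}\langle v-x^\circ,Jx^\circ\rangle\le f(v)\le f(x^\circ),\qquad \ell_k(v)\le f^*\le\mu_n .$$
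Thus $v\in H_n$. Finally $W_0=C$, and if $\Omega\subset H_n\cap W_n$, then $x_{n+1}$ exists and $\Omega\subset W_{n+1}$ by Lemma 2.2. ∎

The next lemma controls the changes of sign in loop (C). We put $\theta_{m+1}=\theta_m$, so that $\chi_{m+1}$ is defined.

**Lemma 3.2.** *In loop (C) let $X=w_k/\theta_k$, $Y=y_k/\theta_k$, and*
$$\pi_k=\frac{1+\kappa^{3/2}\chi_{k+1}}{\kappa q}|\zeta_k|^q,\qquad h_k=g_k^2\big(|X|^{p-1}+|g_k|\big)^{q-2}+(M(X)-M(Y))^2 .$$
*Let $\varepsilon_0>0$. If $\kappa$ is small enough in terms of $p,\varrho,\varepsilon_0$, then pointwise*
$$\pi_k-\pi_{k-1}+z_kg_k\le\varepsilon_0h_k,\qquad1\le k\le m.$$

*Proof.* We have $\tau_k\le\theta_k\le2\tau_k$, and (C) gives $\tau_{k+1}\ge\varrho\tau_k/2$. Hence $\theta_{k+1}\ge\varrho\theta_k/4$.

Fix a point of the measure space. Write $\zeta=\zeta_{k-1}$, $g=g_k$, $h=h_k$, and let $\Delta$ be the left side of the asserted inequality. Since $q>2$, Taylor's formula gives
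$$\Delta\le K\kappa g^2(|\zeta|+|g|)^{q-2}+\frac{\sqrt\kappa}{q}(\chi_{k+1}-\chi_k)|\zeta-\kappa g|^q .\tag{8}$$
As $h\ge|g|^q$, this settles the case $\zeta=0$.

Multiplying $y_{k-1},y_k$ by $t\ne0$ and $\zeta,g$ by $j(t)$ preserves $\chi_k,\chi_{k+1}$ and multiplies $\Delta$ and $h$ by $|t|^p$. We may therefore assume $\zeta=\bar z_k=1$.

Put $a=\varrho/32$. Choose $h_0>0$, depending only on $p$ and $\varrho$, so small that $h<h_0$ implies
$$|g|\le\tfrac12,\qquad(1-|g|)^{q-1}\ge\tfrac12,\qquad|M(X)-M(Y)|\le M(2a)-M(a).$$
If $h\ge h_0$, then (8) gives
$$\Delta\le K\sqrt\kappa(1+|g|^q)\le K\sqrt\kappa(h_0^{-1}+1)h,$$
which suffices for small $\kappa$.

Suppose that $h<h_0$. If $\chi_k=0$, then $y_{k-1}\ge-\theta_k/2$, and so $X\ge\frac12$. If $X\ge-a$, then $Y\ge-2a$. Since $\bar z_{k+1}\ge\frac12$, this gives
$$y_k\ge-\varrho\theta_k/16\ge-\tfrac12\theta_{k+1}\bar z_{k+1},$$
that is, $\chi_{k+1}=0$. These two implications show that $\chi_{k+1}\le\chi_k$.

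If $|X|\ge a$, then $h\ge a^{2-p}g^2$, and (8) gives $\Delta\le K\kappa a^{p-2}h$. If $|X|<a$, then $\chi_k=1$ and $\chi_{k+1}=0$, so $\Delta\le K\kappa-2^{-q}\sqrt\kappa/q$. Both bounds suffice for small $\kappa$. ∎

We call a pair $(u,\mu)\in E\times\mathbf R$ *compatible* with an inner loop if
$$\ell_k(u)\le\mu\le f(y_k),\qquad1\le k\le m.$$

**Lemma 3.3.** *With a suitable $\kappa$ the following holds. For every $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon$ and $E$ (and $\varrho$), such that for every compatible pair with $\|u-c\|\le\delta\|c\|$,*
$$\|y_m-c\|\le\varepsilon\|c\|,\qquad\Lambda_m^r\big(f(y_m)-\mu\big)\le\varepsilon\|c\|^2 .$$

*Proof.* By rescaling we assume $\|c\|=1$. We also assume $\delta\le\varepsilon\le1/100$. Then $\phi(u,c)\le5\delta$ by (1).

*Setting (A).* The values $f(y_k)$, $k\geq1$, are nonincreasing. Summing (3) gives
$$2\Lambda_m(f(y_m)-\mu)+\phi(u,y_m)\le\phi(u,c)\le5\delta .$$
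Both terms on the left are nonnegative, and Lemma 2.1 finishes the proof.

In the other two settings put $G_k=\langle w_k-y_k,\eta_k\rangle\geq0$. We shall use the implication
$$\|w_k-c\|\le\varepsilon\quad\Longrightarrow\quad\|w_k\|,\|y_k\|\in[\tfrac12,2].\tag{9}$$
Indeed, (3), convexity of the squared dual norm and (1) give
$$\phi(u,y_k)\le\phi(u,v_k)\le\max\{\phi(u,w_k),\phi(u,c)\}\le0.09,$$
so $\|y_k\|$ differs from $\|u\|$ by at most $0.3$. Note also that $\theta_1=\tau_1=1$, so the value $f(y_0)$ never enters below.

*Setting (B).* Here $q\le2$, $\tau_k\le\theta_k\le3\tau_k$ and $\tau_k^{-2}\le\gamma_k\le2\tau_k^{-2}$. In particular,
$$|\eta_k|\le|g_k|\le6|\eta_k|/\tau_k .\tag{10}$$
Put $e_0=0$ and
$$e_k=2\Lambda_k^2(f(y_k)-\mu)+\tfrac12\phi(y_k,c)\ge0.$$
Since $2\Lambda_k^2=\lambda_k/\alpha_k$, the convex function $2\Lambda_k^2(\ell_k-\mu)+\frac12\phi(\cdot,c)$ has value $e_k$ and gradient $\gamma_k\eta_k$ at $y_k$. Apply its gradient inequality at $y_{k-1}$ and at $u$, with weights $1-\theta_k$ and $\theta_k$. Using $(1-\theta_k)\Lambda_k^2=(1-\tau_k)\Lambda_{k-1}^2$, we obtain
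$$e_k\le(1-\tau_k)e_{k-1}+8\delta\tau_k+\langle z_k-u,g_k\rangle-\gamma_kG_k .\tag{11}$$

For $\sigma\in\mathbf R$ and $b\ge0$ let
$$\Phi(\sigma,b)=\tfrac1q\big((b^2+\sigma^2)^{q/2}-b^q\big).$$
This function is positively homogeneous of degree $q$ and nonincreasing in $b$, and $z_k-c=\kappa\,\partial_\sigma\Phi(\sigma_k',b_k')$. Furthermore,
$$\Phi(\sigma,b)\ge\tfrac12\sigma^2(b+|\sigma|)^{q-2},\tag{12}$$
$$\Phi(\sigma-g,b)\le\Phi(\sigma,b)-g\,\partial_\sigma\Phi(\sigma,b)+Kg^2(b+|\sigma|+|g|)^{q-2}.\tag{13}$$
Inequality (12) follows from concavity of $t^{q/2}$. If $|g|\le(b+|\sigma|)/2$, then (13) follows from $\partial_\sigma^2\Phi\le(b^2+\sigma^2)^{q/2-1}$. Otherwise the terms involving $\Phi$ are $O(|g|^q)$, and (13) holds again.

Put
$$P_k=\kappa\int\Phi(\sigma_k,b_k),\qquad V_k=e_k+P_k-\langle u-c,\sigma_k\rangle.$$
We prove by induction that, for a constant $B=B(p)\ge1$ and small $\delta$,
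$$\|y_k-c\|\le\varepsilon,\qquad\|\sigma_k\|\le\varepsilon^{p-1},\qquad\|b_k\|\le B,\qquad V_k\le8\delta .\tag{14}$$
The norms of $\sigma_k$ and $b_k$ are taken in $L_q$. The case $k=0$ is clear, so assume (14) for $k-1$.

From $|z_k-c|\le|\sigma_k'|^{q-1}$ we get $\|z_k-c\|\le\varepsilon$, and hence $\|w_k-c\|\le\varepsilon$. By (9), Lemma 2.4 applies to $w_k,y_k$. Convexity of $|t|^{p-1}$ and $b_{k-1}\ge|Jy_{k-1}|$ give
$$|Jw_k|\le K\big((1-\theta_k)|y_{k-1}|^{p-1}+\theta_k|z_k|^{p-1}\big)\le K(b_k'+|\sigma_k'|).$$
Together with (10) and Lemma 2.4, this yields
$$\int g_k^2(b_k'+|\sigma_k'|+|g_k|)^{q-2}\le K\tau_k^{-2}\int\eta_k^2(|Jw_k|+|\eta_k|)^{q-2}\le K\gamma_kG_k .$$
Monotonicity and homogeneity of $\Phi$ give $\Phi(\sigma_k,b_k)\le\Phi(\sigma_k,b_k')$ and $\Phi(\sigma_k',b_k')\le(1-\tau_k)\Phi(\sigma_{k-1},b_{k-1})$. Therefore, by (13),
$$P_k\le(1-\tau_k)P_{k-1}-\langle z_k-c,g_k\rangle+K\kappa\gamma_kG_k .$$
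Fix $\kappa$ so that $K\kappa\le\frac12$ here. Adding (11) and using $g_k=(1-\tau_k)\sigma_{k-1}-\sigma_k$, we get
$$V_k+\tfrac12\gamma_kG_k\le(1-\tau_k)V_{k-1}+8\delta\tau_k\le8\delta .$$
This proves the last bound in (14), and shows that
$$e_k+P_k+\tfrac12\gamma_kG_k\le\delta(8+\|\sigma_k\|).\tag{15}$$

By (10) and Lemma 2.4, $\|\sigma_k\|\le1+K\sqrt{\gamma_kG_k}$. For small $\delta$, (15) therefore forces $\gamma_kG_k\le1$. Consequently $\|\sigma_k\|\le K$ and $\|\eta_k\|\le K\tau_k$. Since $\|w_k-y_{k-1}\|\le\tau_k$, Lemma 2.4 also gives $\|Jy_k-Jy_{k-1}\|\le K\tau_k$. Now
$$b_k\le(1-\tau_k)b_{k-1}+\tau_k(|Jc|+|Jy_{k-1}|)+|Jy_k-Jy_{k-1}|,$$
so $\|b_k\|\le(1-\tau_k)B+K\tau_k$. This $K$ does not depend on $B$, and the choice $B=\max\{1,K\}$ gives $\|b_k\|\le B$.

By (12) and (5) we now have $\|\sigma_k\|^2\le KP_k$, while (15) gives $e_k+P_k\le K\delta$. For small $\delta$ the first two bounds in (14) follow, the first by Lemma 2.1. All the restrictions on $\delta$ are independent of $k$, so the induction is complete. The bound $e_m\le K\delta$ gives the estimate for $f(y_m)-\mu$.

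*Setting (C).* We have $\Lambda_k^p=\gamma_k\lambda_k$ and $(1-\theta_k)\Lambda_k^p=\Lambda_{k-1}^p$. Evaluating $\ell_k$ at $y_{k-1}$ and $u$, with weights $1-\theta_k$ and $\theta_k$, gives
$$\Lambda_k^p(f(y_k)-\mu)\le\Lambda_{k-1}^p(f(y_{k-1})-\mu)+\langle z_k-u,g_k\rangle-\gamma_kG_k .\tag{16}$$

Suppose that $\|w_i-c\|\le\varepsilon$ for all $i\le k$. This holds for $k=1$, since $\chi_1=0$ and $w_1=c$. By (9), Lemma 2.4 applies at these steps. We have $\gamma_i\theta_i\asymp\theta_i^{1-p}$ and $(\gamma_i\theta_i)^q\asymp\theta_i^{-p}\asymp\gamma_i$, and hence $\int h_i\le K\gamma_iG_i$ with $K$ independent of $\kappa$. Fix $\kappa$ by Lemma 3.2 with $\varepsilon_0=1/(2K)$.

Put $\Gamma_k=\sum_{i\le k}\gamma_iG_i$. Sum (16) and the integrated inequality of Lemma 3.2. Since $\chi_1=0$, we obtain
$$\begin{aligned}
\Lambda_k^p(f(y_k)-\mu)+\tfrac12\Gamma_k&\le\kappa^{-1}\Big(\tfrac1q\|\zeta_0\|^q-\tfrac1q\|\zeta_k\|^q+\langle u,\zeta_k-\zeta_0\rangle\Big)\\
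&\le\kappa^{-1}\big(\delta\|\zeta_k-\zeta_0\|-K^{-1}\|\zeta_k-\zeta_0\|^q\big).
\end{aligned}$$
The second line uses $c=j^{-1}(\zeta_0)$ and the scalar inequality
$$\tfrac1q|s|^q-\tfrac1q|t|^q-j^{-1}(t)(s-t)\ge K^{-1}|s-t|^q,$$
which is valid for $q\ge2$. The left side of the summed estimate is nonnegative, so
$$\|\zeta_k-\zeta_0\|\le K\delta^{p-1},\qquad\Lambda_k^p(f(y_k)-\mu)+\Gamma_k\le K\delta^p .\tag{17}$$
The same bounds hold at the earlier indices. The map $j^{-1}:L_q\to L_p$ is Lipschitz on bounded sets. Thus, for small $\delta$, we have $\|\bar z_i-c\|\le\varepsilon/10$ for all $i\le k+1$.

Put $R_i=\max\{\|y_i-c\|,\varepsilon/2\}$. Where $\chi_i=1$, the functions $y_{i-1}$ and $\bar z_i$ have opposite signs, so $\chi_i|\bar z_i|\le|\bar z_i-y_{i-1}|$. For $i\le k+1$ it follows that
$$\|z_i-c\|\le\tfrac54\|\bar z_i-c\|+\tfrac14\|y_{i-1}-c\|\le\tfrac12R_{i-1},$$
and so $\|w_i-c\|\le(1-\theta_i/2)R_{i-1}$. For $i\le k$, convexity, Lemma 2.4 and $\theta_i^{-1}\le\gamma_i$ now give
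$$\|y_i-c\|^2\le\frac{\|w_i-c\|^2}{1-\theta_i/2}+\frac2{\theta_i}\|y_i-w_i\|^2\le R_{i-1}^2+K\gamma_iG_i .$$
Hence $R_k^2\le\varepsilon^2/4+K\Gamma_k\le\varepsilon^2$ for small $\delta$, independently of $k$. In particular $\|w_{k+1}-c\|\le\varepsilon$, and the induction continues. At $k=m$, the bound $R_m\le\varepsilon$ and (17) prove the lemma. ∎

**Theorem 3.4.** *Assume (A), (B) or (C). Let $C\subset E$ be closed and convex, let $f:E\to(-\infty,\infty]$ be lower semicontinuous, convex and finite somewhere on $C$, and let $S:C\to C$ be relatively nonexpansive. Suppose that $\Omega\ne\emptyset$ and $\sum\lambda_k^{1/r}=\infty$. Then algorithm (6), with $\kappa$ as in Lemma 3.3, has the following properties.*

(i) *The sequences $\{x_n\}$ and $\{u_N\}$ converge strongly to $\Pi_\Omega x_0$.*

(ii) *As $N\to\infty$,*
$$0\le f(u_N)-f^*=o\Big(\Big(\sum_{k=1}^N\lambda_k^{1/r}\Big)^{-r}\Big).$$

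*Proof.* Put $\bar x=\Pi_\Omega x_0$. By (7) it is enough to prove that
$$x_n\to\bar x,\qquad\tilde x_n\to\bar x,\qquad T_n(f(\tilde x_n)-f^*)\to0 .\tag{18}$$

*Step 1. Basic estimates.* By (2),
$$\phi(v,x_n)\le\phi(v,x_0)-\phi(x_n,x_0),\qquad v\in W_n .\tag{19}$$
Taking $v=\bar x$ and $v=x_{n+1}$ shows that $\phi(x_n,x_0)$ increases to a limit $d\le\phi(\bar x,x_0)$, and that $\phi(x_{n+1},x_n)\to0$. Thus $\{x_n\}$ is bounded and $\|x_{n+1}-x_n\|\to0$.

*Step 2. The case $x_n\to0$.* Here $0\in C^\circ$. The first inequality defining $C^\circ$ gives $x^\circ=0$, so $0$ minimizes $f$ on $C$. The second then gives $S0=0$. Hence $0\in\Omega$, and $\phi(0,x_0)=d\le\phi(\bar x,x_0)$ shows that $\bar x=0$. The definition of $\tilde x_n$ gives $\|\tilde x_n\|\le2\|x_n\|$ and $T_n(f(\tilde x_n)-f^*)\le\|x_n\|^2$. So (18) holds.

From now on we assume that $\|x_n\|\ge a>0$ for all $n$ in an infinite set $\mathcal N$.

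*Step 3. Approximate solutions along $\mathcal N$.* Since $x_{n+1}\in H_n$, the pair $(x_{n+1},\mu_n)$ is compatible with the $n$th inner loop. By Step 1 and Lemma 3.3, along $\mathcal N$,
$$\|\hat x_n-x_n\|\to0,\qquad T_n(f(\hat x_n)-\mu_n)\to0 .$$
As $\mu_n\le f(x^\circ)$, we have $\tilde x_n=\hat x_n$ for large $n\in\mathcal N$. By (1),
$$\phi(x_{n+1},S\tilde x_n)\le\phi(x_{n+1},\tilde x_n)\to0.$$
Lemma 2.1 then gives $\|\tilde x_n-S\tilde x_n\|\to0$ along $\mathcal N$.

Let $\delta$ correspond to $\varepsilon=1$ in Lemma 3.3, and fix $t\in(0,1)$ with $t\sup_n\|\bar x-x_n\|\le\delta a/2$. The pair $(\bar x,f^*)$ is compatible with every inner loop. Hence
$$(u,\mu)=(1-t)(x_{n+1},\mu_n)+t(\bar x,f^*)$$
is compatible with the $n$th one, and $\|u-x_n\|\le\delta\|x_n\|$ for large $n\in\mathcal N$. Since $\mu_n\le f(\hat x_n)$, Lemma 3.3 gives
$$t(f(\hat x_n)-f^*)\le f(\hat x_n)-\mu\le\|x_n\|^2/T_n\to0\qquad(n\in\mathcal N).$$

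*Step 4. Strong convergence.* Let $x'$ be a weak cluster point of $\{x_n\}_{n\in\mathcal N}$. By Step 3, relative nonexpansiveness and weak lower semicontinuity of $f$, we have $x'\in\Omega$. Therefore $\phi(\bar x,x_0)\le\phi(x',x_0)\le d$. Now (19) gives $\phi(\bar x,x_n)\to0$ along the whole sequence. Thus $x_n\to\bar x$, and $\bar x\ne0$.

*Step 5. The rate.* Apply Lemma 3.3 to the pair $(\bar x,f^*)$. Since $\|\bar x-x_n\|/\|x_n\|\to0$, we obtain $\|\hat x_n-x_n\|\to0$ and $T_n(f(\hat x_n)-f^*)\to0$ along the whole sequence. In particular $\tilde x_n=\hat x_n$ for all large $n$, and (18) follows. ∎

**Remark 3.5.** Under the hypothesis $\lambda_k\ge a$ of [4], the error is $o(N^{-1})$ in every smooth uniformly convex space, and $o(N^{-2})$ in $L_p$ for $p\ge2$. For constant parameters it is $o(N^{-p})$ in $L_p$ when $1<p<2$.

Settings (B) and (C) also cover closed subspaces $E_0$ of $L_p$, such as Sobolev spaces with their usual $p$-sum norms. Indeed, $\phi$ is unchanged on $E_0$, and $Q_\lambda v=Q_\lambda\Pi_{E_0}v$ when $C\subset E_0$.

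**Remark 3.6.** The triangle scaling inequality has the form
$$\phi\big((1-\theta)x+\theta z,(1-\theta)x+\theta z'\big)\le A\theta^\gamma\phi(z,z').$$
For $p\ne2$ it fails for all $A$ and $\gamma$, already in $\ell_p^2$. Take $\theta=\frac12$ and $z=z'+te_2$, and let $t\downarrow0$. If $p>2$, choose $z'=e_1$ and $x=e_2$; the two sides have orders $t^2$ and $t^p$. If $p<2$, choose $z'=e_1+e_2$ and $x=e_1-e_2$; they have orders $t^p$ and $t^2$.

## 4. OPTIMALITY THEOREMS

In this section $E$ is an infinite-dimensional $L_p$ space with $1<p<\infty$, and $r=\min\{p,2\}$. We take $C=E$ and $S=I$. The parameters $\lambda_k>0$ are arbitrary.

A *proximal method* is any deterministic rule of the following kind. At step $k$ it chooses $v_k\in E$, receives $y_k=Q_{\lambda_k}v_k$ and $f(y_k)$, and outputs a point $u_k\in E$. Its choices may depend on $f$ only through the answers received so far. Algorithm (6) is such a method.

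**Lemma 4.1.** *There is $c_p>0$ with the following property. Let $t_k,\beta_k>0$ and $0<d_k\le\frac14$ satisfy*
$$\sum t_k\le1,\qquad\lambda_k\beta_k\le c_pt_kd_k^{r-1},\qquad(1+d_{k+1})\beta_{k+1}\le(1-d_k)\beta_k .\tag{20}$$
*Then for every proximal method there is a proper lower semicontinuous convex $f$ with $\min f=0$ such that*
$$f(y_k)\ge(1-d_k)\beta_k\quad(k\ge1),\qquad f(u_{k-1})\ge(1-d_k)\beta_k\quad(k\ge2).$$
*Moreover, some $e^*\in E^*$ satisfies $|e^*|\le1$ on $\operatorname{dom}f$ and takes both values $\pm1$ on minimizers of $f$.*

*Proof.* Choose disjointly supported unit vectors $e_i$ indexed by a disjoint union $\{-1,0\}\cup A_1\cup A_2\cup\cdots$. Their closed span is isometric to $\ell_p$; we write $y(i)$ for its coordinates. Let $D$ consist of the points of this span with
$$y(0)=1,\qquad|y(-1)|\le1,\qquad y(i)\in D_k\quad(i\in A_k,\ k\geq1).$$
The sets $A_k$ and the closed intervals $D_k$ are specified below and do not depend on the method.

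After seeing $v_k$ we choose a continuous affine function $\psi_k$ of the coordinates in $A_k$. We answer according to
$$f_k=\max\{0,\beta_1(1-\psi_1),\dots,\beta_k(1-\psi_k)\}\ \text{ on }D,\qquad f_k=\infty\ \text{ off }D.$$
We shall arrange that
$$|\psi_k|\le d_k\ \text{ at }y_1,\dots,y_k\text{ and at those of }u_1,\dots,u_{k-1}\text{ that lie in }D.\tag{21}$$
Put $a_i=\langle e_i,Jv_k\rangle$, so that $(a_i)\in\ell_q$. Optimality of $y_k$ in a single coordinate $i\in A_k$ gives
$$j(y_k(i))=\operatorname{proj}_{j(D_k)}\big(\|y_k\|^{p-2}(a_i+\omega_i)\big)\quad\text{for some }|\omega_i|\le\lambda_k\beta_k|\partial_i\psi_k| .\tag{22}$$

*The case $p\le2$.* Take $c_p=\frac12$, $A_k$ countably infinite, and $D_k=\mathbf R$. Choose $i_k\in A_k$ so that $|a_{i_k}|\le\frac12(t_k^{1/p}d_k)^{p-1}$ and so that the $i_k$th coordinates of the finitely many earlier points in (21) have modulus at most $t_k^{1/p}d_k$. Put
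$$\psi_k(y)=t_k^{-1/p}y(i_k).$$
Since $\|y_k\|\ge1$, (22) and (20) give
$$|y_k(i_k)|^{p-1}\le|a_{i_k}|+\lambda_k\beta_kt_k^{-1/p}\le(t_k^{1/p}d_k)^{p-1}.$$
Thus (21) holds. Every $\psi_k$ equals $1$ at the two points $e_0\pm e_{-1}+\sum_k t_k^{1/p}e_{i_k}$ of $D$.

*The case $p>2$.* Put $R=4^p$ and $c_p=1/(3R)$. Fix a $(d_k/9)$-net of $[1,R]$, with $n_k$ points say. Let $A_k$ be finite, with $m_k\ge9(n_k+2k)/d_k^2$ elements. Put $s_k=(t_k/m_k)^{1/p}$ and $D_k=[s_k,3s_k]$. Then $\|y\|^{p-2}\in[1,R]$ on $D$. We take
$$\psi_k(y)=\frac1{m_k}\sum_{i\in A_k}\epsilon_i\Big(\frac{y(i)}{s_k}-2\Big)$$
with signs $\epsilon_i=\pm1$ to be chosen.

Let
$$Z(t)=s_k^{-1}j^{-1}(\operatorname{proj}_{j(D_k)}t)-2\in[-1,1].$$
Differentiation shows that $Z$ is $s_k^{1-p}$-Lipschitz, and that $\rho\mapsto Z(\rho a_i)$ is $3$-Lipschitz on $[1,R]$.

Consider the vectors $(Z(\rho a_i))_{i\in A_k}$ for $\rho$ in the net, and the vectors $(y(i)/s_k-2)_{i\in A_k}$ for the earlier points $y$ in (21). These are at most $n_k+2k$ vectors $\xi$ with entries in $[-1,1]$. For independent random signs, each average $m_k^{-1}\sum\epsilon_i\xi_i$ has second moment at most $1/m_k$. Hence some choice of signs makes all these averages at most $d_k/3$ in modulus. This proves (21) at the earlier points.

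For $y_k$ put $\rho=\|y_k\|^{p-2}$. By (22),
$$\psi_k(y_k)=\frac1{m_k}\sum_{i\in A_k}\epsilon_iZ(\rho(a_i+\omega_i)).$$
Deleting the $\omega_i$ changes this by at most $R\lambda_k\beta_k/(m_ks_k^p)\le d_k/3$. Moving $\rho$ to the net changes it by at most another $d_k/3$. So (21) holds. Every $\psi_k$ equals $1$ at the two points of $D$ with $y(-1)=\pm1$ and $y(i)=(2+\epsilon_i)s_l$ for $i\in A_l$, $l\ge1$.

*Conclusion.* In both cases let $f=\sup_kf_k$. This function is convex, lower semicontinuous and nonnegative, and it vanishes at the two points exhibited above. For $l>k$, (20) and (21) give
$$\beta_l(1-\psi_l(y_k))\le(1+d_l)\beta_l\le(1-d_k)\beta_k\le f_k(y_k).$$
Thus $f\ge f_k$ with equality at $y_k$. It follows that our answers are the correct answers for $f$. The asserted bounds follow from (21), and we may take $e^*=Je_{-1}$. ∎

**Theorem 4.2.** *Let $E$ be an infinite-dimensional $L_p$ space with $1<p<\infty$. Put $r=\min\{p,2\}$ and $\Sigma_N=\sum_{k\le N}\lambda_k^{1/r}$. For every proximal method the following hold.*

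(i) *If $\sum\lambda_k^{1/r}<\infty$, there is a proper lower semicontinuous convex $f$, attaining its minimum $f^*$, such that $\inf_Nf(u_N)>f^*$ and $\{u_N\}$ does not converge weakly to a minimizer.*

(ii) *For every positive sequence $\varepsilon_N\to0$ there is a proper lower semicontinuous convex $f$, attaining its minimum $f^*$, such that*
$$\limsup_{N\to\infty}\frac{f(u_N)-f^*}{\varepsilon_N\Sigma_N^{-r}}=\infty .$$

*Proof.* Both parts use one construction. On an interval of indices with $\sum d_k\le\frac14$, and for a given $B>0$, define $\beta_k$ by $(1+d_k)\beta_k=B$ at the first index and by equality in the last relation of (20) afterwards. Since $\prod\frac{1-d_k}{1+d_k}\ge1-2\sum d_k$, throughout the interval we have
$$\beta_k\le B,\qquad(1-d_k)\beta_k\ge B/2 .\tag{23}$$

(i) Let $\Sigma=\lim\Sigma_N$. Apply the construction to all indices, with
$$t_k=\lambda_k^{1/r}/\Sigma,\qquad d_k=t_k/4,\qquad B=c_p/(4\Sigma^r).$$
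Then (20) holds. Take $f$ and $e^*$ from Lemma 4.1, and put
$$f_\pm=\max\{f,\tfrac B4(1\mp e^*)\}.$$
By (23), $f_\pm\ge f$ with equality at every $y_k$. Hence the method produces the same outputs for $f$, $f_+$ and $f_-$, and $f_\pm(u_N)\ge B/2$ for all $N$.

Both $f_+$ and $f_-$ have minimum $0$. Their sets of minimizers are disjoint, since $e^*=1$ on the first and $e^*=-1$ on the second. At least one of the two functions therefore has the required properties.

(ii) Replace the parameters by $\{\lambda_k'\}=\{\lambda_1,\lambda_1,\lambda_2,\lambda_2,\dots\}$, and let the method ignore every second answer. Its output after step $2N-1$ is then the original $u_N$.

Choose $0=\nu_0<\nu_1<\cdots$ with $\varepsilon_{\nu_l}\le4^{-l}$ for $l\ge1$. On the interval $2\nu_{l-1}<k\le2\nu_l$ apply the construction with
$$d_k=\frac{(\lambda_k')^{1/r}}{8\Sigma_{\nu_l}},\qquad t_k=2^{-l}d_k,\qquad B=B_l=\frac{c_p2^{-l}}{(8\Sigma_{\nu_l})^r}.$$
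By (23) and $B_{l+1}\le B_l/2$, conditions (20) hold for $\{\lambda_k'\}$. Lemma 4.1 at $k=2\nu_l$ gives $f(u_{\nu_l})-f^*\ge B_l/2$. So the quotient in (ii) at $N=\nu_l$ is at least $c_p8^{-r}2^{l-1}$, which tends to infinity. ∎

Theorems 3.4 and 4.2 together identify the admissible parameters.

**Corollary 4.3.** *Let $E$ be an infinite-dimensional $L_p$ space with $1<p<\infty$. If $p<2$, assume that $\inf\lambda_{k+1}/\lambda_k>0$. There is a proximal method that converges strongly to a minimizer of every proper lower semicontinuous convex function having one if and only if*
$$\sum_{k=1}^\infty\lambda_k^{1/\min\{p,2\}}=\infty .$$

No exponent $r>1$ works in all the spaces of setting (A): apply Theorem 4.2(i) with $\lambda_k=k^{-r}$ and $1<p<\min\{r,2\}$. We do not know whether the ratio condition for $p<2$ can be removed from Theorem 3.4 and Corollary 4.3. It is used only in Lemma 3.2.
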